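# Sharp Error Bounds and Minimax-Optimal Discretization for Watch Time Prediction by Classification and Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

Watch time is often predicted by cutting its range into $M$ buckets, learning the bucket probabilities, and restoring a mean from them. For $N$ samples, $K$ inputs and densities with a bounded second derivative, the main theorem of CREAD (Sun et al. 2024) bounds the learning error by a term of order $KM/N$. Its bound on the restoration error has order at least $M^{-2}$. We improve all three bounds of that theorem and determine the worst-case restoration error of its estimator for every discretization. We then optimize over all data-dependent thresholds and bounded bucket values. For all $K$, $M$ and $N$, the minimax excess risk is, up to constants,
$$\min\{1,K/N\}+\big(M^{-7}-K^{-7}\big)_+ .$$
For densities of smoothness $s$, the exponent $7$ becomes $2s+3$. An explicit discretization with monotone bucket values attains this rate, and its guarantee extends to unbounded watch times with power-law tails.

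## 1 Introduction

Video recommender systems rank items largely by predicted watch time. Because this target is strongly skewed, it is commonly discretized, learned by classification, and converted back to a number. Sun et al. (2024) analyzed this pipeline in their CREAD framework. Their theorem bounds two learning errors, $V_p$ and $V_w$, and a restoration error, $V_b$. It is the basis of their error-adaptive discretization (EAD).

In that theorem, more buckets mean a larger bound on $V_p$. No discretization makes the sum of the three bounds smaller than order $(K/N)^{2/3}$. The theorem has no matching lower bound, so it leaves open whether this trade-off is real and how accurate $M$ buckets can be.

We answer both questions in the same tabular setting. Our contributions are as follows.

- For the estimator analyzed in CREAD, we remove the factor $M$ from the bound on $V_p$ and sharpen the bounds on $V_w$ and $V_b$ for every discretization (Theorem 4.2). Its best restoration rate is exactly $M^{-4}$.
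- We find the minimax risk over all thresholds and bounded bucket values, for every smoothness and all $K,M,N$ (Theorem 4.3). Under the CREAD assumptions, the restoration rate is $(M^{-7}-K^{-7})_+$. Thresholds determined by the marginal watch time distribution, as in EAD, cannot beat $M^{-6}$.
- We give a discretization that attains the minimax risk from the training sample, and extend it to long-tailed distributions (Section 4.3).

## 2 Related Works

### 2.1 Watch Time Prediction

Alternatives to CREAD include tree-structured classifiers (Lin et al. 2023) and generative models. Ma et al. (2026) study the error caused by treating ordinal decisions as independent, and bound the error of tokenized regression in terms of an assumed per-step bias. These results do not give rates in $M$. We know of no earlier sharpening of the CREAD theorem or minimax lower bound for its setting.

### 2.2 Regression by Classification

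Li, Bondell, and Reich (2019) prove consistency of conditional density estimates obtained by binning the response. Stewart et al. (2022) explain benefits of classification through the features that neural networks learn. Expansions of grouping errors in the bucket width go back to Sheppard (1898). Our bound on $V_b$ combines such an expansion with a version of Glaeser's (1963) inequality for nonnegative functions.

### 2.3 Quadrature

Restoration is a quadrature rule for the conditional survival functions, and we borrow several ideas from that field. The exponents $2s+2$ and $2s+3$ below correspond to the deterministic and randomized quadrature rates of Bakhvalov (1959). Our lower bounds use his method of disjoint bumps.

Removing nodes while preserving finitely many integrals is the Carathéodory–Tchakaloff argument. It is used for positive kernel quadrature by Hayakawa, Oberhauser, and Lyons (2022) and by Neumayer, Schäfer, and Ullrich (2026). Our random merging step is the cube method of Deville and Tillé (2004), applied to neighboring nodes as in Grafström and Tillé (2013). Kerdreux, Colin, and d'Aspremont (2017) obtain finite-population gains in approximate Carathéodory bounds without smoothness.

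Our additions are the exact joint dependence on $M$ and $K$ under smoothness, and matching statistical bounds when the thresholds, values and probabilities are all learned from one sample.

## 3 Method

**Notations.** The samples $(x_i,y_i)_{i=1}^N$ are i.i.d. with law $\mu$. Inputs lie in a known finite set $\mathcal X$ and have probabilities $\pi_x>0$. For functions of the input, write $\langle u,v\rangle=\sum_x\pi_xu(x)v(x)$ and $\|u\|^2=\langle u,u\rangle$.

We scale watch time to $[0,1]$. Given $x$, it has density $f_x$, survival function $S_x(t)=P(y\ge t\mid x)$, and mean $r(x)=\int_0^1S_x(t)\,dt$. Its marginal density is $\psi$, with CDF $\Psi$.

For $s,L>0$, let $\ell=\lceil s\rceil-1$. The class $\mathcal P_K(s,L)$ consists of the laws with $|\mathcal X|\le K$ and
$$|f_x^{(\ell)}(t)-f_x^{(\ell)}(t')|\le L|t-t'|^{s-\ell}\qquad\text{for all }x,t,t'.$$
The assumptions of the CREAD theorem correspond to $s=2$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $s$ and $L$.

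### 3.1 Overall Framework

**Discretization.** A discretization $\mathcal D$ has thresholds $0=t_0<\dots<t_M=1$. Bucket $d_m=[t_{m-1},t_m)$ has width $h_m$, midpoint $c_m$ and probability $P_m$. Its conditional probability is $p_m(x)=P(y\in d_m\mid x)$.

**Classification.** Let $\hat S_x$ be the empirical survival function of the $N_x$ samples with input $x$. If $N_x=0$, use that of the whole sample. Then $\hat p_m(x)=\hat S_x(t_{m-1})-\hat S_x(t_m)$ is a maximum likelihood estimate of $p_m(x)$.

**Restoration.** Bucket values $g=(g_1,\dots,g_M)$, shared by all inputs, give the prediction
$$\hat y(x)=\sum_m\hat p_m(x)g_m=g_1+\sum_{m<M}(g_{m+1}-g_m)\hat S_x(t_m).\tag{1}$$
The same identity holds without hats. We identify $g$ with the step function equal to $g_m$ on $d_m$. The excess risk and the restoration error are
$$R=\mathbb E\|\hat y-r\|^2,\qquad V_b(\mathcal D,g)=\Big\|\sum_mg_mp_m-r\Big\|^2 .$$

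### 3.2 Model Training

The estimator analyzed in CREAD fixes $\mathcal D$ and takes $g_m=\hat w_m$, the average of the labels in $d_m$. As in the proofs of that paper, the target of $\hat w_m$ is the bucket mean $w_m=\mathbb E(y\mid y\in d_m)$. We put $w_m=c_m$ if $P_m=0$, and $\hat w_m=w_m$ if $d_m$ contains no label. These conventions affect no prediction.

More generally, an *$M$-bucket scheme* is any rule, possibly randomized, that uses the sample to choose at most $M$ buckets and values $g_m\in[-2,2]$, and then predicts by (1).

## 4 Optimal Balance of the Errors in Discretization

### 4.1 Decomposition of the Errors

The three error terms of CREAD are
$$V_p=\mathbb E\Big\|\sum_m(\hat p_m-p_m)\hat w_m\Big\|^2,\quad V_w=\mathbb E\Big\|\sum_mp_m(\hat w_m-w_m)\Big\|^2,\quad V_b=V_b(\mathcal D,w).$$
We use their decomposition in a form that needs no unbiasedness or independence.

**Lemma 4.1.** *On a fresh sample point, $\mathbb E(\hat y-y)^2=R+V_y$, where $V_y=\mathbb E\operatorname{Var}(y\mid x)$. For the CREAD estimator, $R\le3(V_p+V_w+V_b)$.*

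*Proof.* The residual $y-r(x)$ is centered given $x$ and the training sample. The three functions inside the norms defining $V_p,V_w,V_b$ sum to $\hat y-r$. ∎

### 4.2 Sharp Error Bounds of Discretization

The CREAD theorem states that $V_p\le C_pKM\,\mathbb Ey^2/N$, $V_w\le C_wA_w/N$ and $V_b\le C_bA_b$. The constants are independent of $\mathcal D$, and
$$A_w=\sum_mP_m^2\cdot\sum_m\frac{h_m^2}{P_m},\qquad A_b=\sum_mP_m^2\cdot\sum_mh_m^2 .$$

Our first result concerns the same estimator. Put $\delta_m=\min\{c_m,1-c_m\}$ and
$$\Gamma(\mathcal D)=\sup_{0<\varepsilon\le1}\ \varepsilon\Big(\sum_m\frac{h_m^3}{\varepsilon+\delta_m}\Big)^2 .$$

**Theorem 4.2.** *Let $\mu\in\mathcal P_K(2,L)$, $B=2+L$ and $\kappa=1/\min_x\pi_x$. For every $\mathcal D$,*
$$V_p\le\frac{2K}N,\qquad V_w\le\frac1{2N}\sum_mh_m^2\min\{Bh_m,\kappa P_m\},$$
$$V_b\le\min\Big\{C\,\Gamma(\mathcal D),\ \kappa\Big(\sum_m\min\{Bh_m^3,h_mP_m\}\Big)^2\Big\}.$$
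*Moreover, for $K\ge2$, with suprema over $\mathcal P_K(2,L)$:*

1. *$\sup_\mu V_w\asymp N^{-1}\sum_mh_m^3$ whenever $N\min_mh_m\ge1$.*
2. *$\sup_\mu V_b\asymp\Gamma(\mathcal D)$ for every $\mathcal D$, and $\Gamma(\mathcal D)\le4\max_mh_m^4$.*
3. *One fixed law in the class has $V_b\ge cM^{-4}$ for all $M$ and $\mathcal D$.*

*Proof.* See Appendix A.2.

Our main result optimizes both thresholds and values. Define
$$E_s(M,K)=\big(M^{-2s-3}-K^{-2s-3}\big)_+ .$$

**Theorem 4.3.** *For all $s,L>0$ and all integers $K,M,N\ge1$,*
$$\sup_{\mu\in\mathcal P_K(s,L)}\ \inf_{\mathcal D,\ g\in\mathbb R^M}V_b(\mathcal D,g)\asymp E_s(M,K),\tag{2}$$
$$\inf_{M\text{-bucket schemes}}\ \sup_{\mu\in\mathcal P_K(s,L)}R\asymp\min\Big\{1,\frac KN\Big\}+E_s(M,K).\tag{3}$$
*The scheme of Section 4.3 attains (3). It has nondecreasing bucket values and does not use $L$.*

*Proof.* See Appendices A.3 and A.4.

Equal-width, equal-frequency and EAD thresholds, with given hyperparameters, are deterministic functions of $\Psi$. The classical deterministic quadrature argument shows the cost of this restriction.

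**Proposition 4.4.** *For $K\ge2$, with the outer infimum over deterministic rules $\Psi\mapsto\mathcal D(\Psi)$ using $M$ buckets,*
$$\inf_{\mathcal D(\cdot)}\ \sup_{\mu\in\mathcal P_K(s,L)}\ \inf_gV_b(\mathcal D(\Psi),g)\asymp M^{-2s-2}.$$

*Proof.* See Appendix A.5.

**Discussion.** By Cauchy–Schwarz,
$$\sum_mh_m^2P_m\le\Big(\sum_mh_m\sqrt{P_m}\Big)^2\le A_w,\qquad\Big(\sum_mh_mP_m\Big)^2\le A_b .$$
So Theorem 4.2 implies the CREAD theorem. Also, $A_w\ge M^{-1}$ and $A_b\ge M^{-2}$ for every discretization. With equal widths, Theorem 4.2 therefore gains factors of order $M$, $M$ and $M^2$ over the smallest possible values of the three CREAD bounds.

Table 1 shows the further gains from choosing the values and thresholds differently.

| Thresholds | Bucket values | Restoration error |
|---|---|---|
| Any | Bucket means | CREAD bound: $M^{-2}$ at best |
| Optimal | Bucket means | $\asymp M^{-4}$ |
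| Optimal function of $\Psi$ | Optimal | $\asymp M^{-6}$ |
| Optimal | Optimal | $\asymp(M^{-7}-K^{-7})_+$ |

*Table 1: Worst-case restoration error for $s=2$ and $K\ge2$.*

In the tabular model, the order of the learning error does not grow with $M$. For $s=2$ and $N\ge K$, the number of buckets necessary and sufficient for risk $O(K/N)$ has order $\min\{K,(N/K)^{1/7}\}$. No estimator of any form has a smaller worst-case order than $K/N$ (Appendix A.4).

### 4.3 Match-and-Merge Approach

A measure $\nu=\sum_ia_i\boldsymbol\delta_{t_i}$ with weights $a_i>0$ defines the nondecreasing step function $g(y)=\sum_ia_i\mathbf 1(y\ge t_i)$. By (1), the resulting prediction is $\int\hat S_x\,d\nu$. We therefore seek a measure with at most $M-1$ atoms. Atoms are discarded when their weight reaches zero.

Start with the uniform probability measure $\nu_0$ on the midpoints of $J=\lceil\sqrt N\rceil$ equal subintervals of $[0,1]$.

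**Step 1 (match).** While more than $K$ atoms remain, choose $z\ne0$ with
$$\sum_iz_i\hat S_x(t_i)=0\qquad\text{for all }x\in\mathcal X .$$
Choose its sign so that $\sum_iz_i\le0$. Some $z_i$ is then negative. Move the weights in direction $z$ until one vanishes. The final measure $\nu_1$ has at most $K$ atoms, has mass at most one, and gives the same predictions as $\nu_0$. If $M>K$, stop.

**Step 2 (merge, if $M<K$).** Put $k=\lceil s\rceil+2$. Repeat the following while the number $j$ of atoms is at least $M$.

1. If $j<k$, delete atoms until $M-1$ remain, and stop.
2. Otherwise form $\lfloor j/k\rfloor$ disjoint blocks of $k$ consecutive atoms. Select a block for which the sum of its diameter and its mass is smallest.
3. Choose $z\ne0$, supported on this block, with $\sum_iz_it_i^q=0$ for $q=0,\dots,k-2$. Since $z$ has entries of both signs, $\{\lambda:a+\lambda z\ge0\}$ is an interval $[-\lambda_-,\lambda_+]$ with $0<\lambda_\pm<\infty$.
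4. Replace $a$ by $a+\lambda_+z$ with probability $\lambda_-/(\lambda_-+\lambda_+)$, and by $a-\lambda_-z$ otherwise.

Each random update has mean zero, preserves mass, and removes at least one atom.

**Step 3 (if $M=K$ and $\nu_1$ has $K$ atoms).** Choose $z\ne0$ such that $\sum_iz_i\hat S_x(t_i)$ has the same value $b$ for all $x$. This imposes at most $K-1$ homogeneous constraints. Rescale $(z,b)$ so that $|z_i|\le a_i$ for all $i$ and $z_i=-a_i$ for some $i$. Output
$$g(y)=-b+\sum_i(a_i+z_i)\mathbf 1(y\ge t_i).$$
This removes a threshold and changes no prediction.

After a change of variable, the same construction handles long tails without an upper limit on watch time.

**Corollary 4.5.** *Suppose that $|\mathcal X|\le K$, that $y\in[0,\infty)$, and that for some known $\alpha>2$,*
$$|S_x^{(i)}(t)|\le L(1+t)^{-\alpha-i}\qquad(0\le i\le3,\ t\ge0,\ x\in\mathcal X).$$
*One can choose from the sample at most $M$ buckets and nondecreasing real values such that $R\le C_{\alpha,L}\big(K/N+E_2(M,K)\big)$.*

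*Proof.* See Appendix A.6.

## 5 Conclusion

We sharpened each bound in the CREAD theorem and determined, up to constants, the minimax risk of classification and restoration with $M$ shared buckets. The optimal restoration rate cannot be reached with bucket means or with thresholds determined by the marginal distribution. Like the CREAD theorem, our results concern maximum likelihood classification on a finite input set. We have not tested the construction with neural classifiers.

## Appendix A: Proofs

### A.1 A Uniform Bound on the Learning Error

**Lemma A.1.** *Let $\Delta(x)=\sup_t|\hat S_x(t)-S_x(t)|$. Then $\mathbb E\|\Delta\|^2\le2K/N$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), $P(\Delta(x)>u\mid N_x=n)\le2e^{-2nu^2}$ for $n\ge1$. Integration gives $\mathbb E[\Delta(x)^2\mid N_x=n]\le1/n$. Since $\Delta\le1$, this conditional expectation is at most $2/(n+1)$ for every $n\ge0$. For $Z\sim\mathrm{Bin}(N,p)$,
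$$\mathbb E\frac1{Z+1}=\frac{1-(1-p)^{N+1}}{(N+1)p}\le\frac1{Np}.\tag{4}$$
Thus $\pi_x\mathbb E\Delta(x)^2\le2/N$. Sum over $x$. ∎

### A.2 Proof of Theorem 4.2

Buckets with $P_m=0$ contribute nothing and are omitted in the upper bounds.

First we show that $f_x\le B$ and $|f_x'|\le B$. Integrating the Taylor expansion at $1/2$ gives $f_x(1/2)\le1+L/24$. Nonnegativity at $0$ and $1$ then gives $|f_x'(1/2)|\le2+L/3$. Hence $f_x\le2+L/3$ and $|f_x'|\le2+5L/6$. Since also $p_m(x)\le\kappa P_m$,
$$\|p_m\|^2\le P_m\max_xp_m(x)\le P_m\min\{Bh_m,\kappa P_m\}.\tag{5}$$

**Bound on $V_p$.** The values $\hat w_m$ are nondecreasing and lie in $[0,1]$. By (1), $|\sum_m(\hat p_m(x)-p_m(x))\hat w_m|\le\Delta(x)$. Apply Lemma A.1. The argument is the same if $\hat w$ comes from an independent sample.

**Bounds on $V_w$.** Condition on the bucket index of every label, and let $Z_m$ be the count in $d_m$. The errors $\hat w_m-w_m$ are then independent and centered. Therefore
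$$V_w=\sum_m\|p_m\|^2\operatorname{Var}(y\mid y\in d_m)\,\mathbb E\frac{\mathbf 1(Z_m>0)}{Z_m}.$$
The variance is at most $h_m^2/4$. By (4), the last factor is at most $2/(NP_m)$. Now (5) gives the upper bound.

For the lower bound, take $f_x\equiv1$. Then $\|p_m\|=h_m$ and the variance is $h_m^2/12$. If $Nh_m\ge1$, Cauchy–Schwarz bounds the last factor below by
$$P(Z_m>0)^2/\mathbb EZ_m\ge(1-e^{-1})^2/(Nh_m).$$
This proves statement 1.

**Upper bounds on $V_b$.** Integration by parts gives
$$e_m(x):=\int_{d_m}(y-c_m)f_x(y)\,dy=\frac12\int_{d_m}(y-t_{m-1})(t_m-y)f_x'(y)\,dy.\tag{6}$$
So $|e_m(x)|\le Bh_m^3/12$. Put $\psi_m=P_m/h_m$. The same identity for $\psi$ gives
$$|w_m-c_m|\le\frac{h_m^2}{12\psi_m}\sup_{d_m}|\psi'|.\tag{7}$$
We have $V_b=\|\sum_mb_m\|^2$, where
$$b_m(x)=\int_{d_m}(y-w_m)f_x(y)\,dy=e_m(x)-p_m(x)(w_m-c_m).$$
By (5), $\|p_m\|\le\sqrt\kappa P_m$. The two expressions for $b_m$ thus give $\|b_m\|\le\sqrt\kappa\min\{h_mP_m,Bh_m^3/6\}$. The triangle inequality proves the bound involving $\kappa$.

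For the bound involving $\Gamma$, we claim that
$$|w_m-c_m|\le Ch_m^2\big(\psi_m^{-1/2}+\delta_m^{-1}\big).\tag{8}$$
If $\psi_m\le h_m^2$, this follows from $|w_m-c_m|\le h_m/2$. Otherwise $\psi(c_m)\le\psi_m+Lh_m^2/24\le C\psi_m$. For $0<u\le\delta_m$, nonnegativity of $\psi(c_m\pm u)$ gives
$$|\psi'(c_m)|\le\psi(c_m)/u+Lu/2 .$$
Take $u=\min\{\delta_m,\sqrt{\psi_m}\}$. On $d_m$, the derivative $\psi'$ varies by at most $Lh_m\le L\sqrt{\psi_m}$. Hence $\sup_{d_m}|\psi'|\le C(\sqrt{\psi_m}+\psi_m/\delta_m)$, and (7) proves (8).

Consider the buckets with $c_m\le1/2$, and set $\varepsilon=\psi(0)/B\in[0,1]$. If $\delta_m\le\varepsilon/2$, then $\psi_m\ge\psi(0)-B\delta_m\ge B\varepsilon/2$, so (7) gives $|w_m-c_m|\le h_m^2/(6\varepsilon)$. If $\delta_m>\varepsilon/2$, use (8). In both cases,
$$|w_m-c_m|\le Ch_m^2\big(\psi_m^{-1/2}+(\varepsilon+\delta_m)^{-1}\big).\tag{9}$$
Since $\sum_x\pi_xf_x(0)^2\le B\psi(0)=B^2\varepsilon$ and $f_x(y)\le f_x(0)+By$, we have, together with (5),
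$$\|p_m\|\le h_m\sqrt{B\psi_m},\qquad\|p_m\|\le Bh_m(\sqrt\varepsilon+\delta_m).$$
Apply the first bound to the first term of (9) and the second bound to the second term. This yields
$$\|b_m\|\le Ch_m^3\Big(1+\frac{\sqrt\varepsilon}{\varepsilon+\delta_m}\Big).$$
Taking $\varepsilon=1$ in the definition of $\Gamma$ shows that $\sum_mh_m^3\le\frac32\sqrt\Gamma$. So these buckets contribute at most $C\sqrt\Gamma$ to $\sum_m\|b_m\|$. Reflection handles the other buckets, and $V_b\le C\Gamma$ follows.

Finally, $\sqrt\varepsilon/(\varepsilon+\delta_m)\le1/(2\sqrt{\delta_m})$, and convexity gives
$$\sum_m\frac{h_m}{\sqrt{\delta_m}}\le\int_0^1\big(y^{-1/2}+(1-y)^{-1/2}\big)dy=4 .$$
Hence $\Gamma\le4\max_mh_m^4$.

**Lower bounds on $V_b$.** Fix $\varepsilon\in(0,1]$ and take two inputs. The first has probability $\varepsilon/2$ and density $1$. The second has density $2y$. Then $\psi(y)=\varepsilon/2+(2-\varepsilon)y$, and (6) gives
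$$w_m-c_m=\frac{(2-\varepsilon)h_m^2}{12\psi(c_m)}\ge\frac{h_m^2}{24(\varepsilon+c_m)} .$$
The first input alone contributes
$$V_b\ge\frac{\varepsilon}{1152}\Big(\sum_m\frac{h_m^3}{\varepsilon+c_m}\Big)^2 .$$
The reflected law gives the same bound with $1-c_m$ in place of $c_m$. Since $(\varepsilon+\delta_m)^{-1}\le(\varepsilon+c_m)^{-1}+(\varepsilon+1-c_m)^{-1}$, statement 2 follows. For statement 3, take $\varepsilon=1$ and use $\sum_mh_m^3\ge M^{-2}$. ∎

### A.3 Proof of the Upper Bounds in Theorem 4.3

**Lemma A.2.** *Let $M<K$. Apply Step 2 to a measure $\nu_1$ on $[0,1]$ with mass at most one and at most $K$ atoms, and call the output $\nu_2$. Suppose that $|G|\le\Lambda$ and that, on every interval of length $h$, $G$ is within $\Lambda h^{s+1}$ of a polynomial of degree at most $\lceil s\rceil$. Then*
$$\mathbb E\Big(\int G\,d(\nu_2-\nu_1)\Big)^2\le C_s\Lambda^2E_s(M,K).$$

*Proof.* Consider an update with $j\ge k$ atoms. There are at least $j/(2k)$ blocks. Their diameters sum to at most one, and so do their masses. The selected block therefore has diameter and mass at most $4k/j$.

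The update keeps the weights nonnegative and preserves the block's mass. The change of measure thus has total variation norm at most $8k/j$. It also annihilates polynomials of degree at most $\lceil s\rceil$. Hence $\int G\,d\nu$ changes by at most $2\Lambda(4k/j)^{s+2}$.

These changes are martingale differences, and each $j\in\{M,\dots,K\}$ occurs at most once. By orthogonality, their sum has second moment at most $C_s\Lambda^2\sum_{j=M}^Kj^{-2s-4}$.

The final deletion changes the integral by at most $\Lambda$. It occurs only if $M<k$, in which case $\Lambda^2\le k^{2s+4}\Lambda^2M^{-2s-4}$. The lemma now follows from
$$\sum_{j=M}^Kj^{-2s-4}\le2\sum_{j=M}^{K-1}j^{-2s-4}\le2^{2s+5}\int_M^Kt^{-2s-4}\,dt.\qquad∎$$

By Taylor's theorem, Lemma A.2 applies to each $S_x$ with $\Lambda=\max\{1,L\}$.

**Admissibility.** The construction has at most $M-1$ thresholds and nondecreasing values. Without Step 3, the values lie in $[0,1]$.

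Step 3 adds $g_z-b$, where $g_z(y)=\sum_iz_i\mathbf 1(y\ge t_i)$. The oscillation of $g_z$ is at most $\sum_i|z_i|\le1$, and $b$ is the mean of $g_z$ under a probability distribution. So $|g_z-b|\le1$, and the values lie in $[-1,2]$. The construction is therefore an $M$-bucket scheme, and $R\le4$.

**Upper bound in (3).** Let $\nu_2$ be the output of Step 2 if $M<K$, and put $\nu_2=\nu_1$ otherwise. In all cases, $\hat y(x)=\int\hat S_x\,d\nu_2$. Since $\int\hat S_x\,d\nu_1=\int\hat S_x\,d\nu_0$,
$$\hat y(x)-r(x)=\int S_x\,d(\nu_2-\nu_1)+\int(\hat S_x-S_x)\,d(\nu_2-\nu_1+\nu_0)+\Big(\int S_x\,d\nu_0-r(x)\Big).\tag{10}$$
Conditionally on the sample, Lemma A.2 bounds the second moment of the first term by $CE_s(M,K)$. The second term is at most $3\Delta(x)$ in absolute value. The third is at most $1/(2J)$ in absolute value, because $|\nu_0([0,y])-y|\le1/(2J)$. By Lemma A.1,
$$R\le3\Big(CE_s(M,K)+\frac{18K}N+\frac1{4N}\Big).$$
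Together with $R\le4$, this is the required bound.

**Upper bound in (2).** The vector $r$ lies in the convex hull of the compact curve $\{(S_x(t))_x:t\in[0,1]\}$. So some finitely supported probability measure $\nu_0$ satisfies $\int S_x\,d\nu_0=r(x)$ for all $x$. Run the construction from this measure, with $S_x$ in place of $\hat S_x$. An atom at $0$ only shifts the bucket values, and an atom at $1$ has no effect.

Only the first term of (10) remains. The expected restoration error is at most $CE_s(M,K)$, so some outcome satisfies this bound. ∎

### A.4 Proof of the Lower Bounds in Theorem 4.3

**Learning error.** This is Assouad's argument. Take $K$ equally likely inputs and
$$f_x(y)=1+\sigma_x\delta(2y-1),\qquad\sigma\in\{\pm1\}^K,\qquad\delta=\tfrac12\min\{1,L,\sqrt{K/N}\}.$$
These laws belong to $\mathcal P_K(s,L)$, and $r(x)=\frac12+\sigma_x\delta/6$.

Bounding Kullback–Leibler divergence by chi-square divergence, two sample laws that differ in one sign have divergence at most $(N/K)\cdot8\delta^2/3\le2/3$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt3$. Under the uniform prior on $\sigma$, every estimate of $\sigma_x$ therefore errs with probability at least $(1-1/\sqrt3)/2$. Apply this to the sign of $\hat y(x)-\frac12$. For every estimator,
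$$\sup_\mu R\ge c\delta^2\ge c'\min\{1,K/N\}.\tag{11}$$
It remains to treat $M<K$.

**A family of perturbations.** Fix a smooth function $\varphi$ supported in $[1/4,3/4]$ with integral one. For $n\ge1$ and $|\theta_j|\le\sqrt2$, put
$$S_\theta(t)=1-t+\eta n^{-s-1}\sum_{j=1}^n\theta_j\varphi(nt-j+1).\tag{12}$$
The translates of $\varphi$ have disjoint supports. Each derivative of $\sum_j\theta_j\varphi(\cdot-j+1)$ is thus bounded independently of $n$ and $\theta$. By scaling, for a small $\eta=\eta(s,L)\in(0,1]$, the function $-S_\theta'$ is a density satisfying the Hölder condition. Its mean is $\frac12+\eta n^{-s-2}\sum_j\theta_j$.

**Restoration error.** Let $n=\min\{K,2M\}>M$, and take $n$ equally likely inputs $x=1,\dots,n$. The functions
$$u_j(x)=\sqrt2\cos\big(\pi j(x-\tfrac12)/n\big),\qquad1\le j\le n-1,$$
are orthonormal and orthogonal to constants. Define $S_x$ by (12), with $\theta_j=u_j(x)$ for $j<n$ and $\theta_n=0$. Call this law $\mu^*$.

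For any $\mathcal D$ with at most $M$ buckets, there is a set $I\subset\{1,\dots,n-1\}$ of size $n-M$ such that the cells $((j-1)/n,j/n)$, $j\in I$, contain no threshold. For $j\in I$, each function $x\mapsto S_x(t_m)$ is orthogonal to $u_j$. By (1), so is $\sum_mg_mp_m$, for all real $g_m$. The unit vector $u_I=(n-M)^{-1/2}\sum_{j\in I}u_j$ therefore satisfies
$$\Big\langle u_I,\ r-\sum_mg_mp_m\Big\rangle=\rho,\qquad\rho:=\eta\sqrt{n-M}\;n^{-s-2}.\tag{13}$$
By the mean value theorem,
$$E_s(M,K)\le(2s+3)\min\{K-M,M\}\,M^{-2s-4}\le C\rho^2 .$$
Since (13) gives $V_b(\mathcal D,g)\ge\rho^2$, the lower bound in (2) follows.

**Data-dependent schemes.** A scheme could choose its buckets so that sampling noise cancels the bias in (13). We bound this effect uniformly over its choices.

Under $\mu^*$, let $\mathcal E$ be the event that $N_x\ge N/(2n)$ for all $x$. Chebyshev's inequality and a union bound give $P(\mathcal E)\ge1-4n^2/N$. Condition on inputs $x_1,\dots,x_N$ for which $\mathcal E$ holds. For each $I$ of size $n-M$, set $\gamma_i=u_I(x_i)/(nN_{x_i})$. Then $\sum_i\gamma_i^2\le2/N$. Define
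$$\Xi_I=\sup_g\Big|\Big\langle u_I,\sum_mg_m(\hat p_m-p_m)\Big\rangle\Big|=\sup_g\Big|\sum_i\gamma_i\big(g(y_i)-\mathbb E[g(y_i)\mid x_i]\big)\Big|,$$
where $g$ ranges over step functions with at most $M$ pieces and values in $[-2,2]$.

By convexity, it suffices to take $g=4\cdot\mathbf 1_A-2$, where $A$ is a union of at most $M$ intervals. Such sets form a class of VC dimension at most $2M$. We use the following standard bound. For a class of VC dimension at most $V$, with $V\ge1$, fixed points $y_i$, and independent uniform signs $\sigma_i$,
$$\mathbb E_\sigma\sup_A\Big|\sum_i\sigma_i\gamma_i\mathbf 1_A(y_i)\Big|\le C\sqrt V\Big(\sum_i\gamma_i^2\Big)^{1/2}.$$
It follows from Dudley's entropy integral and the covering bound $(2/\epsilon)^{CV}$ in $L^2(Q)$, applied to the probability measure $Q$ proportional to $\sum_i\gamma_i^2\boldsymbol\delta_{y_i}$ (Vershynin 2018, Theorems 8.1.3 and 8.3.18). By symmetrization, the conditional mean of $\Xi_I$ is at most $C\sqrt{M/N}$.

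Changing $y_i$ changes $\Xi_I$ by at most $4|\gamma_i|$. By the bounded differences inequality, $\Xi_I$ minus its conditional mean is sub-Gaussian with variance proxy $8/N$. There are at most $2^n$ sets $I$, and $M<n$. Thus, on $\mathcal E$,
$$\mathbb E\big[\max_I\Xi_I\mid x_1,\dots,x_N\big]\le C_1\sqrt{n/N}$$
for an absolute constant $C_1$. By (13), every $M$-bucket scheme satisfies
$$\|\hat y-r\|\ge\rho-\max_I\Xi_I .$$

Suppose that $N\ge\max\{8n^2,\,4C_1^2n/\rho^2\}$. Then $P(\mathcal E)\ge1/2$, and on $\mathcal E$ the conditional mean of $\|\hat y-r\|$ is at least $\rho/2$. Jensen's inequality gives $R\ge\rho^2/8$ under $\mu^*$.

Otherwise, since $\rho^2\le1/n$,
$$\min\{1,K/N\}\ge\min\{1/(8n),\ \rho^2/(4C_1^2)\}\ge c\rho^2,$$
and (11) gives $\sup_\mu R\ge c\rho^2$.

In both cases, $\sup_\mu R\ge cE_s(M,K)$. Combining this with (11) proves (3). ∎

### A.5 Proof of Proposition 4.4

Let $\mathcal D$ be the discretization assigned to the uniform marginal. Take $n=2M$ in (12), and choose $M$ open cells containing no threshold. Use two equally likely inputs. On the chosen cells, set $\theta_j=1$ for the first input and $\theta_j=-1$ for the second. Set $\theta_j=0$ elsewhere.

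The marginal is uniform, and the two inputs have identical bucket probabilities. Their means are $\frac12\pm\eta M(2M)^{-s-2}$. Every $g$ gives both inputs the same prediction, so $V_b(\mathcal D,g)\ge cM^{-2s-2}$.

For the upper bound, let $k=\lceil s\rceil+2$. The case $M\le k$ is trivial. Otherwise divide $[0,1]$ into $q=\lfloor(M-1)/k\rfloor$ equal cells, and use the $k$-point Gauss rule on each. This rule has positive weights and is exact for degree $\lceil s\rceil$. The combined rule thus integrates each $S_x$ with error at most $2Lq^{-s-1}$. By (1), it defines a restoration with at most $M$ buckets and error at most $CM^{-2s-2}$. ∎

### A.6 Proof of Corollary 4.5

Here constants depend on $\alpha$ and $L$. Choose $\beta$ so large that $\beta(\alpha-1)\ge4$ and $q:=1+1/\beta<\alpha/2$. For $0<u\le1$, put
$$\tau(u)=u^{-\beta}-1,\qquad G_x(u)=|\tau'(u)|\,S_x(\tau(u)),\qquad\hat G_x(u)=|\tau'(u)|\,\hat S_x(\tau(u)).$$
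Then $r(x)=\int_0^1G_x$. The chain and product rules give
$$|G_x^{(i)}(u)|\le Cu^{\beta(\alpha-1)-1-i}\le C\qquad(0\le i\le3).$$

Run Section 4.3 with $s=2$ and with $\hat G_x$ in place of $\hat S_x$. An atom of weight $a_i$ at $u_i$ becomes a threshold $\tau(u_i)$ with increment $a_i|\tau'(u_i)|>0$. Identity (10) holds with $G$ in place of $S$. Lemma A.2 controls its first term. Its third term is $O(1/J)$ because $G_x$ is Lipschitz. It remains to prove $\mathbb E\|\Delta_*\|^2\le CK/N$, where
$$\Delta_*(x)=\sup_u|\hat G_x(u)-G_x(u)|=\beta\sup_t(1+t)^q|\hat S_x(t)-S_x(t)|.$$

Condition on all inputs, and suppose first that $N_x=n\ge1$. Fix $a\ge0$ with $S_x(a)>0$. Let $Z$ count the labels of input $x$ that are at least $a$. Let $T$ be their true survival function and $\hat T$ their empirical one. For $t\ge a$,
$$\hat S_x(t)-S_x(t)=\frac Zn\big(\hat T(t)-T(t)\big)+\Big(\frac Zn-S_x(a)\Big)T(t),$$
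where the first term is zero if $Z=0$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied given $Z$, yields
$$\mathbb E\sup_{t\ge a}|\hat S_x(t)-S_x(t)|^2\le4S_x(a)/n .$$
This bound is trivial if $S_x(a)=0$. Summing over $a=2^j-1$ bounds the conditional second moment of $\Delta_*(x)$ by
$$\frac Cn\sum_{j\ge0}2^{(2q-\alpha)j}\le\frac{C'}n .$$

If $N_x=0$, then $\Delta_*(x)\le C+\beta N^{-1}\sum_i(1+y_i)^q$. Its conditional second moment is bounded, because $2q<\alpha$.

In all cases the conditional second moment is at most $C/(N_x+1)$, and (4) completes the proof. ∎
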